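# AN ALGORITHM FOR THE MAXIMUM BALANCED FLOW PROBLEM WITH A CONSTANT BALANCING RATE USING $O(\sqrt m\log m)$ MAXIMUM FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama showed that, when the balancing rate is a constant $r$, a maximum balanced flow in a network with $n$ vertices and $m$ arcs can be found with $O(\min(m,1/r))$ maximum flow computations. We give a deterministic algorithm for the same problem which uses $O(\min(\sqrt m,n)\log m)$ of them, with $O(m)$ further operations for each. The data may be real, and the maximum flow routine is a black box. For integral flows and a constant rate, $O(p\log m)$ more computations suffice, where $p\le m$ is the number of distinct fractional parts of the additive terms in the balancing constraints. Under the $k$-cycle hypothesis, the integral problem with unrestricted $p$ cannot be solved in $O(m^{2-\varepsilon})$ time.

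## 1. Introduction

Minoux [12] asked for a largest source-to-sink flow in which no arc carries more than a prescribed share of the total. The share is called the balancing rate, and it limits the traffic lost when one line of a communication network fails. Nakayama [13] allowed real upper and lower capacities and an additive term in each balancing constraint. For a constant rate $r\le1$ he solved this problem by Newton's method in $O(\min(m,\lfloor 1/r\rfloor)T(n,m))$ time, where $T(n,m)$ is the cost of one maximum flow computation.

The number of maximum flow computations has since been studied for several related problems. Radzik showed that Newton's method takes $\Theta(n)$ iterations in the worst case for the maximum mean cut problem [17], and $O(m)$ for its weighted version [18]. The maximum $q$-route flow problem, which is Minoux's problem with $r=1/q$, can be solved with $q$ maximum flows [1], [10]. Zimmermann [20] proved that the integral balanced flow problem is NP-hard for general rates, and solved it with $O(m)$ maximum flows in Minoux's model. To our knowledge, no bound independent of the numerical data and sublinear in $n$ has been published for these problems, even on sparse networks. Parametric search [11] does not supply one, since the known strongly polynomial parallel flow algorithms have at least linear depth [9].

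When the data are short rational numbers, the situation is different. Binary search then needs few maximum flows [14], and each of them can be computed in almost linear time [4], [19]. Our concern is with bounds that do not depend on the sizes of the capacities.

We show that $O(\min(\sqrt m,n)\log m)$ maximum flow computations suffice in Nakayama's full model (Theorem 9). With the $O(nm)$ bound for maximum flow [15], the time bound in terms of $n$ and $m$ falls from $O(nm^2)$ to $O(nm^{3/2}\log m)$. The method also applies to the maximum mean cut problem, where it improves Radzik's count whenever $m=o(n^2/\log^2n)$. It extends to rates that are small integer multiples of one number. We do not treat arbitrary real rates, and we do not claim that the bound is optimal. Section 4 deals with integral flows.

Several ingredients are known. Radzik [18] and Orlin [15] exclude arcs of large residual capacity from all later cuts. The description of minimum cuts as closed sets is due to Picard and Queyranne [16], and a growing precedence graph with contracted cycles appears in [8]. Testing the median of many candidate values is Megiddo's idea [11]. What we add is a pair of rules for choosing the next parameter value, whose costs balance at $\sqrt m$.

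## 2. Maximum Balanced Flow Problem

Let $G=(V,A)$ be a connected directed graph without loops, with source $s$, sink $t$, $n=|V|$ and $m=|A|\ge2$. Parallel arcs are allowed. Each arc has real capacities $0\le\underline c(a)\le\bar c(a)$, a rate $\alpha(a)>0$ and a real additive term $\beta(a)$. Add a return arc $a^*=(t,s)$. Problem (P) is to maximize $f(a^*)$ over the nonnegative circulations $f$ satisfying

$$\underline c(a)\le f(a)\le\bar c(a),\qquad f(a)\le\alpha(a)f(a^*)+\beta(a)\qquad(a\in A).\tag{1}$$

We assume that $\alpha(a)=r\,w(a)$, where a real $r>0$ and positive integers $w(a)$ are given, and we put $W=\sum_a w(a)$. A constant rate is the case $w\equiv1$, $W=m$.

Arithmetic operations and comparisons have unit cost. A *maximum flow computation* returns a maximum flow in a network with $O(n)$ vertices and $O(m)$ arcs, in time $T(n,m)\ge m$.

For $S\subseteq V$, let $A^+(S)$ and $A^-(S)$ be the sets of arcs of $A$ leaving and entering $S$. A function applied to a set of arcs denotes the sum over that set. A *cut* is a set $S$ with $s\in S$ and $t\notin S$.

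**Theorem 1** [7]. A network with bounds $l\le u$ has a feasible circulation if and only if, for every vertex set, the sum of $l$ over the entering arcs is at most the sum of $u$ over the leaving arcs. For integral bounds the circulation can be chosen integral. □

As is well known, one maximum flow computation finds such a circulation or shows that none exists. We use the parameter $\lambda=rf(a^*)$ and define

$$u_\lambda(a)=\min\{\bar c(a),\,w(a)\lambda+\beta(a)\},\qquad \lambda_0=\max\Big\{0,\ \max_{a}\frac{\underline c(a)-\beta(a)}{w(a)}\Big\},$$

$$F(\lambda)=\min\{u_\lambda(A^+(S))-\underline c(A^-(S)):S\text{ is a cut}\}.\tag{2}$$

The function $F$ is concave and piecewise linear, with integer slopes in $[0,W]$. Let $\lambda^*$ be the largest $\lambda\ge\lambda_0$ with $F(\lambda)\ge\lambda/r$, if there is one. Note that $\lambda^*\le r\bar c(A)$.

**Proposition 2.** If (P) is feasible, then $\lambda^*$ exists and the optimal value is $\lambda^*/r$.

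*Proof:* Fix $f(a^*)=\lambda/r$. We need $\lambda\ge\lambda_0$, and then Theorem 1 applies. Its conditions for cuts say that $F(\lambda)\ge\lambda/r$. The arc $a^*$ enters no other vertex set, so every other condition stays true when $\lambda$ increases. Hence, if some $\lambda$ is feasible, then $\lambda\le\lambda^*$ and $\lambda^*$ is feasible. □

To evaluate $F$ at $\lambda\ge\lambda_0$, form a network $N_\lambda=(V,E)$ as follows. Give each $a\in A$ the capacity $u_\lambda(a)-\underline c(a)$. For $v\ne s,t$, put $\eta(v)=\underline c(A^+(\{v\}))-\underline c(A^-(\{v\}))$. Add an arc $(v,t)$ of capacity $\eta(v)$ if $\eta(v)>0$, and an arc $(s,v)$ of capacity $-\eta(v)$ if $\eta(v)<0$. Let $M=|E|\le m+n$.

We write $c_\lambda(e)$ and $c_\lambda(S)$ for the capacities of an arc and of a cut in $N_\lambda$, and $\Phi(\lambda)$ for the minimum cut capacity. The number $c_\lambda(S)$ differs from the expression in (2) by a known constant independent of $S$ and $\lambda$. So one maximum flow computation gives $F(\lambda)$ and a minimizing cut $S$. It also gives a supergradient of $F$ at $\lambda$, namely

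$$\gamma=\sum\{w(a):a\in A^+(S),\ w(a)\lambda+\beta(a)<\bar c(a)\}.$$

We maintain a closed interval $J$ of positive length $|J|$, initially $[\lambda_0,\lambda_0+1+r\bar c(A)]$. To *split* $J$ at an interior point $\lambda$ is to keep the right part if $F(\lambda)\ge\lambda/r$ or $\gamma>1/r$, and the left part otherwise. By concavity, $\lambda^*$ stays in $J$ if it exists.

To *search* a set of $O(m)$ numbers is to split $J$ repeatedly at a median of those that are interior to $J$, until none is. This takes $O(\log m)$ splits.

We first search the numbers $(\bar c(a)-\beta(a))/w(a)$, and call the resulting interval $I$. On $I$, every $c_\lambda(e)$ is a nonnegative affine function of $\lambda$ with a nonnegative integer slope. From now on $c_\lambda(e)$ and $c_\lambda(S)$ denote these affine functions, extended to all real $\lambda$. The slope $\sigma(S)$ of $c_\lambda(S)$ is an integer in $[0,W]$.

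Let $f$ be a maximum flow in $N_\lambda$, where $\lambda\in I$. Each arc $e=(i,j)$ has two *residual arcs*, $e^+=(i,j)$ and $e^-=(j,i)$. Their residual capacities are $\rho(e^+)=c_\lambda(e)-f(e)$ and $\rho(e^-)=f(e)$. The *slack* of a cut $S$ is

$$c_\lambda(S)-\Phi(\lambda)=\sum\{\rho(e'):e'\text{ is a residual arc leaving }S\}.\tag{3}$$

The sum has at most $M$ terms. As a function of $\lambda\in I$, the slack has slopes in $[-W,W]$.

A single maximum flow restricts the positions of all corner points of $\Phi$.

**Proposition 3.** Fix $z\in I$ and a maximum flow in $N_z$. If $\mu\ne z$ is a corner point of $\Phi$ interior to $I$, then some positive residual capacity $\rho$ satisfies
$$\rho/W\le|\mu-z|\le M\rho.$$

*Proof:* Suppose $z<\mu$; the other case is symmetric. Let $S$ be a cut that is minimum on a small interval $[\mu,\mu+\delta]$. Between $z$ and $\mu$, each slope of $\Phi$ exceeds $\sigma(S)$ by at least $1$ and at most $W$. Hence the slack of $S$ at $z$ lies between $\mu-z$ and $W(\mu-z)$. It also lies between $\rho$ and $M\rho$, where $\rho$ is the largest term in (3). □

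## 3. Algorithm for the Maximum Balanced Flow Problem

Our aim is to shrink $J$ until $\Phi$ is affine on it, after which $\lambda^*$ can be read off. As $J$ shrinks, the vertices are grouped into blocks that no minimum cut can separate. Only some blocks, called active, affect the slope of a cut. Section 3.1 shows that $\nu$ active blocks can be disposed of in $O(\nu)$ rounds. Section 3.2 shows that more than $\sqrt m$ blocks can stay active for only $O(\sqrt m)$ rounds. Section 3.3 combines the two.

Each round calls the following procedure, which shrinks $J$ and permanently *marks* some residual arcs. Put $B=(M+1)W$.

**Procedure REFINE($z$):**

Step 1: If $z$ is interior to $J$, split $J$ at $z$. Let $[L,R]$ be the current interval.

Step 2: Compute maximum flows in $N_L$ and $N_R$. Search the set consisting of $L+\rho/W$ and $L+M\rho$ for all positive residual capacities $\rho$ at $L$, and of $R-\rho/W$ and $R-M\rho$ for all those at $R$.

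Step 3: Split $J$ at its midpoint $\lceil\log_2(4BMW)\rceil$ times.

Step 4: Evaluate $\Phi$ at the ends and the midpoint of $J$. If the three points are collinear, then $\Phi$ is affine on $J$ by concavity; report *finished*.

Step 5: Otherwise take a maximum flow at the left end of $J$, and mark every residual arc whose residual capacity exceeds $W|J|$.

**Proposition 4.** REFINE($z$) uses $O(\log W)$ maximum flow computations. If it does not finish, then on return
$$\operatorname{dist}(z,J)\ge4B|J|.$$

*Proof:* The count follows from $M=O(m)$ and $m\le W$. Let $J_1$ be the interval after Step 2. If the procedure does not finish, $\Phi$ has a corner point $\mu$ interior to $J_1$. By Proposition 3, $\mu\in[L+\rho/W,\,L+M\rho]$ for some positive residual capacity $\rho$ at $L$. Neither end of this interval is interior to $J_1$, so it contains $J_1$. Therefore
$$|J_1|\le M\rho\le MW\operatorname{dist}(L,J_1).$$
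The same bound holds with $R$ in place of $L$. After Step 3, both $L$ and $R$ are thus at distance at least $4B|J|$ from $J$. So is $z$, since $z\notin(L,R)$. □

The first call is always REFINE($\min I$). The definitions and propositions below refer to the state after any call that has not finished.

A cut is *closed* if no marked arc leaves it. Since marks are permanent, a cut that is closed now was closed at all earlier times.

**Proposition 5.**

(i) A cut that is minimum at some point of $J$ is closed.

(ii) A closed cut has slack at most $B|J|$ throughout $J$.

(iii) If neither $e^+$ nor $e^-$ is marked, then $c_\lambda(e)$ is a constant, at most $2W|J|$.

*Proof:* (i) Let $J'\supseteq J$ be the interval at any execution of Step 5 so far. The cut has slack zero somewhere in $J'$, and hence at most $W|J'|$ at its left end. By (3), no arc leaving it was marked in that step.

(ii) By (3) and Step 5, the slack is at most $MW|J|$ at the left end of $J$. It varies by at most $W|J|$ on $J$.

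(iii) At the left end of $J$ we have $c_\lambda(e)=\rho(e^+)+\rho(e^-)\le2W|J|$. Suppose that the slope of $c_\lambda(e)$ is positive, hence at least $1$. Let $J'$ be the interval after the first call. The capacity is nonnegative at $\min I$, so by Proposition 4 it is at least $4B|J'|>2W|J'|$ on $J'$. Then $e^+$ or $e^-$ was marked in the first call, a contradiction. □

Let $H$ be the directed graph on $V$ formed by the marked arcs together with $(v,s)$ and $(t,v)$ for all $v\in V$. The additional arcs leave no cut. The strong components of $H$ are the *blocks*. Blocks can only merge as the algorithm proceeds, and every closed cut is a union of blocks. By Proposition 5(i), $s$ and $t$ lie in different blocks. All other blocks are called *inner*.

For an inner block $X$, let $D(X)$ be the set of vertices reachable from $X$ in $H$. It contains $s$ but not $t$, and both $D(X)$ and $D(X)\setminus X$ are closed cuts.

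Let $E^-$ be the set of arcs $e$ for which $e^-$ is marked. For $X\subseteq V$ put

$$\pi_\lambda(X)=\sum_{e\in E^-\text{ leaving }X}c_\lambda(e)-\sum_{e\in E^-\text{ entering }X}c_\lambda(e)=b(X)+d(X)\lambda .$$

This function is additive over disjoint sets, and $d(X)$ is an integer. An inner block $X$ is *active* if $d(X)\ne0$, and its *root* is then $-b(X)/d(X)$. All blocks and roots can be computed in $O(m)$ time.

**Proposition 6.**

(i) Every closed cut $S$ has $\sigma(S)=d(S)$. In particular, its slope is determined by the active blocks it contains.

(ii) The root of an active block is within distance $3B|J|$ of $J$.

(iii) An active block exists. After any call but the first, each active block contains a block that was active before that call.

*Proof:* Let $S$ be closed. No arc of $E^-$ enters $S$, so $\pi_\lambda(S)$ is the capacity of the arcs of $E^-$ leaving $S$. For any other arc $e$ leaving $S$, neither $e^+$ nor $e^-$ is marked. By Proposition 5(iii), $c_\lambda(S)-\pi_\lambda(S)$ is therefore a constant in $[0,2MW|J|]$. This proves (i).

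With Proposition 5(ii), it also gives
$$-2MW|J|\le\pi_\lambda(S)-\Phi(\lambda)\le B|J|\qquad(\lambda\in J).$$
Apply this to $D(X)$ and $D(X)\setminus X$ and subtract. We obtain $|\pi_\lambda(X)|\le3B|J|$ on $J$, and (ii) follows from $|d(X)|\ge1$.

As $\Phi$ is not affine on $J$, Proposition 5(i) gives two closed cuts with different slopes. So an active block exists by (i). Finally, let $X$ be active after a call other than the first. It is a union of blocks that were inner before the call. The cuts $D(X)$ and $D(X)\setminus X$ are closed both before and after the call. By (i), $d(X)$ equals the difference of their slopes at both times. Thus $d(X)$ was nonzero before the call, and one of the old blocks in $X$ was active. □

### 3.1. The Case When Few Blocks Are Active

We keep a set $K$ with exactly one vertex from each active block. Closed cuts with the same intersection with $K$ have the same slope. Among them, a cut of least capacity at one value of $\lambda$ therefore has least capacity at every value.

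Such a cut, with a prescribed intersection $K'$, is found by one maximum flow computation whenever it exists. Take $N_\lambda$ for some $\lambda\in J$. Add the marked arcs, the arcs $(s,v)$ for $v\in K'$, and the arcs $(v,t)$ for $v\in K\setminus K'$, each with capacity $1+\sum_e c_\lambda(e)$.

The vertices of $K$ are treated in an order given by a stack, as in the path-based search for strong components [6]. Reachability is always meant in $H$.

**Algorithm 3.1:**

Step 1: Choose $K$, and start with an empty stack.

Step 2: If the stack is empty, push any vertex of $K$. While the top vertex reaches another vertex of $K$, push such a vertex. Let $x$ be the final top vertex.

Step 3: Find closed cuts $S_0$ and $S_1$ of least capacity subject to $S_0\cap K=\emptyset$ and $S_1\cap K=\{x\}$. Let $z$ solve $c_z(S_0)=c_z(S_1)$.

Step 4: Call REFINE($z$), and stop if it finishes.

Step 5: Delete vertices from $K$ so that it again consists of one vertex from each active block. Delete the same vertices from the stack, and go to Step 2.

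**Proposition 7.** If Algorithm 3.1 starts with $\nu$ active blocks, it stops after at most $2\nu+1$ calls of REFINE.

*Proof:* We first check that the steps can be carried out. By Proposition 6(iii), Step 5 is possible and $K$ is never empty. Each vertex on the stack reaches all those above it, and deletions preserve this. The vertices of $K$ lie in distinct strong components, so Step 2 never pushes a vertex already on the stack.

Let $X$ be the block of $x$. The closed cuts $D(X)\setminus X$ and $D(X)$ meet $K$ in $\emptyset$ and $\{x\}$, so $S_0$ and $S_1$ exist. Their slopes differ by the nonzero integer $d(X)$, so $z$ is defined.

We claim that every call that does not finish is followed by a deletion or a push before the next call. Suppose not. Then, after the call, $x$ lies in an inner block $X'$ and reaches no other vertex of $K$. The cuts $S_0'=D(X')\setminus X'$ and $S_1'=D(X')$ are closed and meet $K$ in $\emptyset$ and $\{x\}$. They were also closed before the call, so they were candidates in Step 3. By Proposition 5(ii), on the new interval $J$ we have
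$$\Phi(\lambda)\le c_\lambda(S_i)\le c_\lambda(S_i')\le\Phi(\lambda)+B|J|\qquad(i=0,1).$$
Hence $|\lambda-z|\le|c_\lambda(S_1)-c_\lambda(S_0)|\le B|J|$ for $\lambda\in J$. This contradicts Proposition 4 and proves the claim.

A vertex leaves the stack only when it leaves $K$ for good. So there are at most $\nu$ pushes and at most $\nu$ deletions. □

### 3.2. The Case When Many Blocks Are Active

By Proposition 6(ii), all roots lie near $J$, relative to its length. Once $J$ has shrunk away from their median, half of the active blocks must have changed.

**Algorithm 3.2:**

Step 1: If at most $\sqrt m$ blocks are active, stop.

Step 2: Let $z$ be a median of the roots of the active blocks, counted with multiplicity. Call REFINE($z$). Stop if it finishes, and otherwise go to Step 1.

**Proposition 8.** Algorithm 3.2 makes at most $4(n+M)/\sqrt m+1$ calls of REFINE. It makes none if $n\le\sqrt m$.

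*Proof:* Consider a call that starts with $\nu>\sqrt m$ active blocks and does not finish. By Proposition 4, the new interval $J$ lies on one side of $z$, at distance at least $4B|J|$. At least $\nu/2$ of the old roots are equal to $z$ or lie on its other side.

Let $X$ be an old active block with such a root. By Proposition 6(ii), it cannot still be a block with the same function $\pi_\lambda(X)$. So either $X$ has merged with another block, or an arc with an end in $X$ has joined $E^-$.

Suppose that the number of blocks fell by $i$ and that $E^-$ gained $j$ arcs. At most $2i$ old blocks took part in mergers, and at most $2j$ contain an end of a new arc of $E^-$. Thus $i+j\ge\nu/4>\sqrt m/4$. The sum of $i+j$ over all calls is at most $n+M$, which gives the first assertion. The second holds because there are at most $n$ blocks. □

### 3.3. General Case

**Algorithm 3.3:**

Step 1: Compute the interval $I$ of Section 2, put $J=I$, and call REFINE($\min I$).

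Step 2: If no call has finished, run Algorithm 3.2.

Step 3: If still no call has finished, run Algorithm 3.1.

Step 4: Now $F$ is affine on $J$. Find the largest $\lambda\in J$ with $F(\lambda)\ge\lambda/r$. If there is none, (P) is infeasible. Otherwise this number is $\lambda^*$.

Step 5: Look for a circulation satisfying (1) with $f(a^*)=\lambda^*/r$. If one exists, it is optimal. Otherwise (P) is infeasible.

**Theorem 9.** Let $\alpha(a)=r\,w(a)$ with positive integers $w(a)$ of sum $W$. For real $\underline c$, $\bar c$ and $\beta$, Algorithm 3.3 solves (P) with $O(\min(\sqrt m,n)\log W)$ maximum flow computations and, on average, $O(m)$ further operations for each. In particular, for a constant balancing rate it runs in time
$$O\big(\min(\sqrt m,n)\,\log m\cdot T(n,m)\big).$$

*Proof:* The interval $J$ changes only by splits, so it contains $\lambda^*$ whenever $\lambda^*$ exists. Correctness then follows from Proposition 2.

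Algorithm 3.1 starts with at most $\min(\sqrt m,n)$ active blocks. Since $n+M=O(m)$, Propositions 7 and 8 bound the total number of calls of REFINE by $O(\min(\sqrt m,n))$. Each call uses $O(\log W)$ maximum flows, and each round of Algorithm 3.1 uses two more. A median, the set of blocks, or the graph search for one push takes $O(m)$ time. □

For a constant rate, one may run Nakayama's algorithm instead when $1/r$ is small. The resulting count is $O(\min(\sqrt m\log m,\ n\log m,\ 1/r))$.

For rational data the numbers stay of polynomial length, provided that the flow routine returns integer combinations of the capacities, as any basic solution is. Indeed, a call of REFINE then multiplies a common denominator of the data and of the ends of $J$ by at most $W^{O(1)}$.

Propositions 3–8 do not depend on which part of $J$ a split keeps. The same bound therefore holds for locating any parameter value that can be compared with a given $\lambda$ by one maximum flow. An instance is the maximum mean cut problem in the form of [17]: find the least $\lambda\ge0$ such that raising every capacity by $\lambda$ makes a transshipment problem feasible.

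**Example.** The factor $m$ in [13] cannot be removed by a better analysis of that algorithm. Take $q\ge2$ paths $s\to v_i\to t$, with $r=1/q$ and $\underline c=0$. Let $(\bar c,\beta)$ be $(q!,0)$ on $(s,v_i)$ and $(i!,\,i!-\frac12)$ on $(v_i,t)$. Then $F(\lambda)=\sum_i\min(\lambda,i!)$ and $\lambda^*=1$.

Put $\mu_j=(1!+\dots+j!)/j$, so that $(j-1)!<\mu_j<j!$ for $j\ge2$. Nakayama's algorithm starts at $\lambda=\mu_q$. For $j\ge2$, the tangent to $F$ at $\mu_j$ meets the line $\lambda/r$ at $\mu_{j-1}$. The algorithm therefore takes $q=m/2$ iterations.

## 4. Integral Balanced Flows

We now require $f$ to be integral, and assume that the rate is a constant $r$. Rounding counts as one operation, and the flow routine is assumed to return integral flows for integral capacities. Let $p$ be the number of distinct fractional parts of the numbers $\beta(a)$. In Minoux's model $p=1$, so the next theorem also improves the $O(m)$ count of [20].

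**Theorem 10.** For a constant balancing rate, the integral version of (P) can be solved with $O((\min(\sqrt m,n)+p)\log m)$ maximum flow computations and, on average, $O(m)$ further operations for each.

*Proof:* Round $\underline c$ up and $\bar c$ down. We may assume that $\underline c\le\bar c$ still holds and that Algorithm 3.3 finds $\lambda^*$ for the rounded data, since otherwise the problem is infeasible.

Define $\tilde F$ by (2) with $\lfloor u_\lambda\rfloor$ in place of $u_\lambda$. As in Proposition 2, it suffices to find the largest integer $y$ with $ry\ge\lambda_0$ and $\tilde F(ry)\ge y$, and then to test this one value.

Call $\lambda\ge\lambda_0$ *good* if $r\tilde F(\lambda)\ge\lambda$. If $y$ satisfies the two conditions above, then $ry$ is good and $\tilde F(ry)\ge y$. Conversely, if $\lambda$ is good, then $y=\tilde F(\lambda)$ satisfies them, because $\tilde F$ is integer-valued and nondecreasing. So the required $y$ is the maximum of $\tilde F$ over the good points.

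The function $\tilde F$ is right-continuous and jumps only on the $p$ sets $\phi+\mathbb Z$, where $\phi$ is the fractional part of some $-\beta(a)$. Hence it suffices to test $\lambda_0$ and to find the largest good point in each of these sets.

Fix $\phi$. On $\phi+\mathbb Z$, the function $\tilde F$ agrees with the concave function $F_\phi$ obtained from $F$ by replacing $\beta(a)$ with $\lfloor\phi+\beta(a)\rfloor-\phi$. Put $h(\lambda)=\lambda/r-F_\phi(\lambda)$. No good point exceeds $\lambda^*$, because $\tilde F\le F$. Let $x_1$ be the largest point of $\phi+\mathbb Z$ not exceeding $\lambda^*$. Each rounded capacity at $x_1$ is at least $u_{\lambda^*}(a)-2$, so $h(x_1)\le2m$.

At iteration $i$, stop with no good point if $x_i<\lambda_0$. Otherwise one maximum flow gives $h_i=h(x_i)$ and a subgradient $g_i\in1/r+\mathbb Z$ of the convex function $h$.

- If $h_i\le0$, return $x_i$.
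- If $h_i>0$ and $g_i\le0$, stop with no good point.
- Otherwise put $x_{i+1}=x_i-\lceil h_i/g_i\rceil$.

By convexity, no good point of $\phi+\mathbb Z$ is missed.

We count the iterations by Radzik's argument [18]. Suppose that iterations $1,\dots,\ell$ do not stop, where $\ell\ge4$. For $i<\ell$, convexity gives
$$h_i\ge h_{i+1}+g_{i+1}\max\{1,h_i/g_i\}.$$
Thus $h_i>g_{i+1}$ and $h_{i+1}/h_i+g_{i+1}/g_i\le1$. The latter implies $h_{i+1}g_{i+1}\le h_ig_i/4$. The $g_i$ are positive and decrease by positive integers, so $g_{\ell-2}>g_{\ell-1}>1$ and $h_{\ell-2}>1$. On the other hand, $h_2g_2\le h_1^2\le4m^2$. Therefore $\ell=O(\log m)$. □

For large $p$ this count is nearly linear in $m$, and there is a conditional reason for that. The *$k$-cycle hypothesis* (see [3]) states that for every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, detects a directed cycle of length $k$ in an $m$-arc graph in $O(m^{2-\varepsilon})$ time on a word RAM. The reduction below opens arcs in stages, as in the lower bounds for incremental flow problems [5].

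**Proposition 11.** Under the $k$-cycle hypothesis, for no $\varepsilon>0$ can the integral version of (P) with a constant rate be solved in $O(m^{2-\varepsilon})$ time on a word RAM. This holds even if $\underline c=0$, $\bar c=1$, $1/r$ is an integer of size $O(m)$, and each $\beta(a)$ is a multiple of $r$ in $[0,1]$.

*Proof:* Given a graph, color its vertices at random with $\mathbb Z_k$, as in [2], and keep only the arcs from a color $i$ to the color $i+1$. Split the vertices of color $0$ into pairs $(u_i,v_i)$, $1\le i\le q$, where $u_i$ takes the leaving arcs and $v_i$ the entering arcs. A path from $u_i$ to $v_i$ gives a $k$-cycle. A fixed $k$-cycle gives such a path with probability at least $k^{-k}$. It therefore suffices to decide whether some $u_i$ reaches $v_i$.

Put $r=1/(2q+1)$. An arc has *threshold* $\theta$ if $\bar c=1$ and $\beta=1-r\theta$. It can carry a unit in an integral flow of value $y$ exactly when $y\ge\theta$, and we then call it open. Give the existing arcs threshold $0$. Add vertices $s,t,u_i',v_i'$ and the following arcs:

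- $(u_i',u_i)$ and $(v_i,v_i')$, with threshold $0$;
- $(s,u_i')$ and $(v_i',t)$, with threshold $2i-1$;
- $(u_i',t)$ and $(s,v_i')$, with threshold $2i+1$.

If $y\in\{2i-1,2i\}$ with $1\le i\le q$, exactly $2i-1$ arcs are open at $s$, and likewise at $t$. If $y>2q$, only $2q$ are. So a positive feasible value has the form $2i-1$, and it saturates all open arcs at $s$ and $t$.

Flow conservation at the new vertices then forces one unit on $(u_i',u_i)$ and $(v_i,v_i')$, and none on the corresponding arcs for $j\ne i$. Such a flow exists exactly when $u_i$ reaches $v_i$. Hence the optimal value is positive if and only if some $u_i$ reaches $v_i$. The construction has linear size, and the proposition follows. □

Maximum flows with polynomially bounded integer capacities take almost linear time [4]. Under the hypothesis, therefore, $O(m^{1-\varepsilon})$ such computations with linear work between them cannot solve the integral problem for unrestricted $p$.
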